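# Incentive Design with a Vanishing Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner wants to move agents with unknown costs to a desired action profile, and the agents adjust their actions by gradient play. We determine how large the incentive must be. A single agent cannot in general be steered by a small incentive. Two or more agents always can, provided their marginal costs are bounded, and the incentive need not depend on the game. Without noise, a fixed incentive of arbitrarily small size creates a unique, globally attracting differential Nash equilibrium next to the target. With noise, one sequence of budget-balanced transfers of arbitrarily small total size drives every such game to the target almost surely. At temperature $\tau$, with marginal costs bounded by $L$ and marginal incentives by $P\gg L$, the least budget of a fixed incentive has order $\tau L/P$. Budget balance is free for three or more agents, and it raises the order to $\tau\sqrt{L/P}$ for two.

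## 1 Introduction

Platforms and regulators increasingly face participants who revise their decisions a little at a time, often by running a gradient method. A planner can influence such agents by adding incentives to their costs. It faces two difficulties: it does not know those costs, and its funds are limited.

Ratliff and Fiez [1] treat the first difficulty as a problem of adaptive control. Their planner fits a linearly parameterized model of the agents and designs incentives for the fitted model, and they prove convergence under persistence of excitation. Later work uses observed externalities [2], weakens the excitation requirement in monotone games [3], or bypasses preference learning [4]. In these schemes the size of the incentive is set by the preferences it has to overcome. The second difficulty appears in the coupled oscillator example of [1]. When the incentive is shrunk, an unwanted stable equilibrium returns, and the authors conclude that uniqueness must be traded against expenditure.

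Small payments have mostly been studied for targets that are already equilibria. Monderer and Tennenholtz [5] show that only Nash equilibria can be implemented with zero realized payment. Zhang et al. [6] steer no-regret learners to an equilibrium with vanishing average payments, although the payments on offer do not vanish. They also show that a bounded total budget is not enough against such learners. Unknown utilities are handled in [7] by first learning the game.

We ask how small the incentive can be for agents who use gradient play. We measure it by the largest payment offered at any profile, and we allow arbitrary targets and nonconvex, nonmonotone games. For two or more agents the answer is that it can be arbitrarily small (Theorems 1 and 3). No model of the costs is fitted and no excitation is needed. In the presence of noise, a small incentive has to be steep, and Theorem 4 determines this tradeoff up to universal constants.

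| Setting | Least budget of a fixed incentive |
|---|---|
| One agent, or payments depending only on one's own action | no finite budget suffices |
| $n\ge2$ agents | $\Theta(\tau L/P)$ |
| $n\ge3$ agents, payments summing to zero | $\Theta(\tau L/P)$ |
| $n=2$ agents, payments summing to zero | $\Theta(\tau\sqrt{L/P})$ |

The lower bound $\tau L/P$ also holds for a planner who knows the game and adapts to the play, as long as it does not revise the incentive extremely often. The incentive bases in the examples of [1] depend only on each agent's own action.

The mechanism is that each agent descends a shallow slope which another agent, by descending its own, keeps rebuilding. In the noisy case this is a ratchet effect [8]. Motion caused by nonreciprocal interactions is familiar in physics [9], and ratchets have recently been shown to simulate general active dynamics [10]. Our analysis of this case uses the corrector method of periodic homogenization [11], and our lower bounds start from standard entropy estimates for Fokker–Planck equations [12]. The noise free construction borrows the idea of corrugation from convex integration [13]. It recalls McKelvey's theorem that an agenda setter can lead voters anywhere [14]. What we add is that these effects can be produced by uniformly small changes to the costs of an arbitrary game, together with the optimal size of those changes.

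The results concern agents who optimize locally. Agents who optimize globally cannot be moved far by small payments.

Section 2 states the problem and Section 3 constructs the incentives. Sections 4 and 5 treat the noise free and noisy cases. Section 6 returns to the oscillator example, and Section 7 concludes.

## 2 Problem Formulation

Agent $i\in\{1,\dots,n\}$ chooses $x_i\in\mathbb R$ and has nominal cost $f_i\in C^2(\mathbb R^n)$. The differential game form is $\omega=(D_1f_1,\dots,D_nf_n)$. Let $\mathcal G_L$ be the class of games with $|D_if_i|\le L$ everywhere for every $i$. We write $e_i$ for the coordinate vectors and $\|\cdot\|$ for the Euclidean or operator norm.

An *incentive* is a tuple $\gamma=(\gamma_1,\dots,\gamma_n)$ of bounded $C^2$ functions on $\mathbb R^n$ with bounded gradients. The incentivized costs are $f_i+\gamma_i$, and their game form is $\omega^\gamma$.

**Definition 1.** The *budget* of $\gamma$ is $\max_i\sup|\gamma_i|$. Its *steepness* is $\max_{i,j}\sup|D_j\gamma_i|$. It is *balanced* if $\sum_i\gamma_i\equiv0$.

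As in [1], the planner has a desired response $x^d$ and a desired payment $v^d$. We translate so that $x^d=0$ and measure payments from $v^d$. Replacing $\gamma$ by $\gamma-\gamma(0)$ gives the desired payment at the target. This leaves behavior and balance unchanged and at most doubles the budget.

Every local Nash equilibrium is a zero of $\omega^\gamma$. A zero at which $D\omega^\gamma$ is positive definite is a *stable differential Nash equilibrium* [15].

The agents follow gradient play with learning rates $m_i>0$ and temperatures $\tau_i\ge0$:
$$dx_i=-m_iD_i(f_i+\gamma_i)(x)\,dt+\sqrt{2m_i\tau_i}\,dw_i .\tag{1}$$
Here the $w_i$ are independent Brownian motions. The drift is bounded and $C^1$, so (1) has a unique global solution. We denote its generator by $\mathcal L$.

For the optimal budget we use a weak notion of success, which makes the lower bounds stronger.

**Definition 2.** Let $m_i=1$ and $\tau_i=\tau>0$ for all $i$. An incentive is *stabilizing* if $\sup_t\mathbb E\|x(t)\|<\infty$ for every game in $\mathcal G_L$ and every initial point. Let $B^*$ be the infimum of the budgets of stabilizing incentives of steepness at most $P$. Let $B^*_{\rm bal}$ be the same infimum over balanced incentives.

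## 3 Incentive Design Formulation

### 3.1 Incentive Design: Noise Free Play

For $d\in\{2,3\}$ agents, we construct bounded costs that have an unbounded ordinal potential [16] with a single critical point. The potential must rise and fall along every coordinate line. We obtain it by twisting a convex function inside a periodic family of balls.

Let $R_0=I,R_1,\dots,R_N$, with $N\le3$, be the diagonal $d\times d$ matrices with entries $\pm1$ and determinant one. Write $R_l=e^{A_l}$ with $A_l$ skew-symmetric and $A_0=0$. Set $p=4001$, $\ell=3p$ and
$$\Lambda_l=\Big\{z\in\mathbb Z^d:\ \textstyle\sum_j10^{j-1}z_j\equiv1000\,l\pmod p\Big\}.$$
If $z,z'\in\mathbb Z^d$ and $0<\|z-z'\|_\infty\le4$, then $0<|\sum_j10^{j-1}(z_j-z'_j)|\le444$. So $z$ and $z'$ cannot both lie in $\bigcup_l\Lambda_l$, and the balls of radius $2$ about the points of this union are disjoint.

Fix a smooth $\vartheta$ equal to $1$ on $[0,1]$ and to $0$ on $[3/2,\infty)$. Define
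$$\Phi(z+v)=z+e^{\vartheta(\|v\|)A_l}v\qquad(z\in\Lambda_l,\ \|v\|\le2),$$
and let $\Phi$ be the identity elsewhere. Since it rotates each sphere about $z$, the map $\Phi$ is a diffeomorphism. The displacement $\Phi(y)-y$ is $p$-periodic in each coordinate and has norm at most $4$. Put
$$u(s)=\sqrt{1+s^2},\qquad U(y)=\textstyle\sum_iu(y_i),\qquad W=U\circ\Phi .$$

**Lemma 1.** *The function $W$ has compact sublevel sets, its derivatives of each positive order are bounded, and $W=U$ on the unit ball. Moreover:*

*(a) For small $\eta>0$, the set $S_\eta=\{W\le d+\eta\}$ is a convex symmetric subset of the unit ball, and it shrinks to $\{0\}$ as $\eta\to0$. On $\{W\ge d+\eta\}$, $\|\nabla W\|$ is bounded away from zero.*

*(b) On every segment of length $\ell$ parallel to $e_i$, $D_iW$ takes a value at least $1/2$ and a value at most $-1/2$.*

*Proof.* The function $U$ has all the properties listed before (b). They pass to $W$ because $\Phi$ is a diffeomorphism with periodic displacement that fixes the unit ball pointwise.

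For (b), take a subsegment of length $p$ on which $y_i\ge5$ or $y_i\le-5$. There $u'(\Phi_i)$ has constant sign and modulus at least $1/2$. The subsegment is at distance less than $1$ from a parallel line through points of $\mathbb Z^d$. Since $10$ is invertible modulo $p$, that line meets each $\Lambda_l$ once in every $p$ lattice points. So for each $l$ the subsegment contains a point where $D\Phi=R_l$, and there $D_iW=(R_l)_{ii}\,u'(\Phi_i)$. Because $d\ge2$, both signs occur among the $(R_l)_{ii}$. ∎

Property (b) lets us flatten $W$ for each agent without changing the direction in which that agent wants to move.

**Lemma 2.** *There are smooth bounded functions $\Gamma_1,\dots,\Gamma_d$ with bounded gradients, and a constant $c_0>0$, such that*
$$G_i:=D_i\Gamma_i=\lambda_iD_iW .$$
*Here $\lambda_i$ is smooth, $c_0\le\lambda_i\le2$, and $\lambda_i=1$ wherever $D_iW=0$. In particular, $DG(0)=I$.*

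*Proof.* Fix $i$ and write $a=D_iW$. Choose a smooth compactly supported $\zeta\ge0$ that is positive on $[-\ell,\ell]$ and whose translates $\zeta_j(s)=\zeta(s-j\ell)$, $j\in\mathbb Z$, sum to one. Then $\int\zeta=\ell$. All integrals below are in $y_i$, with $y_{-i}$ fixed.

The function $a$ is bounded and Lipschitz. By Lemma 1(b), the numbers $I_\pm=\int\zeta_j\max(\pm a,0)$ therefore lie in an interval $[\underline I,\overline I]\subset(0,\infty)$ that does not depend on $j$ or $y_{-i}$. Let $\nu=\underline I/\ell$ and $\beta(a)=\sqrt{a^2+\nu^2}-\nu$, so that $|a|-\nu\le\beta(a)\le|a|$. The ratio $\theta_j(y_{-i})=\int\zeta_ja\big/\int\zeta_j\beta(a)$ satisfies
$$|\theta_j|\le\frac{I_++I_--2\underline I}{I_++I_--\underline I}\le1-\frac{\underline I}{2\overline I}.$$
Its denominator is at least $\underline I$, so its gradient is uniformly bounded. Define
$$\Gamma_i(y)=\sum_j\int_{-\infty}^{y_i}\zeta_j\,\big(a-\theta_j\beta(a)\big).$$
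Each integrand has total integral zero. Hence the $j$th term vanishes outside an interval of fixed length about $j\ell$, and $\Gamma_i$ and its gradient are bounded. Finally, $D_i\Gamma_i=\lambda_ia$ with $\lambda_i=1-(\sum_j\zeta_j\theta_j)\beta(a)/a$. The function $\beta(a)/a$ is smooth, is bounded by one, and vanishes at $a=0$. ∎

### 3.2 Incentive Design: Noisy Play

When every $\tau_i>0$, a few Fourier modes suffice. Let $a=(a_1,\dots,a_n)$ be smooth functions of $x$. Suppose that they and their first and second partial derivatives are bounded, and let $\|a\|_{C^2}$ be the largest of these bounds. For $\delta\in(0,1]$ set
$$\gamma_i(x)=\delta\,g_i(x,\,x/\delta^q),\tag{2}$$
where $q$ and $g_i(x,y)$ are given by one of two designs.

**Design I** ($n\ge2$, $q=2$). With indices taken modulo $n$,
$$g_i=a_i(x)\cos y_i\cos2y_{i+1}+\sin y_{i-1}\cos2y_i,\qquad \mu_i=\frac{m_{i+1}}{m_i\tau_i+4m_{i+1}\tau_{i+1}} .$$
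If $n\ge3$, we also subtract $(a_{i-2}(x)\cos y_{i-2}+\sin y_{i-2})\cos2y_{i-1}$ from $g_i$. This term does not involve $y_i$, and it makes $\gamma$ balanced.

**Design II** ($n=2$, $q=3$, balanced).
$$g_1=-g_2=\cos y_1\cos y_2+a_1(x)\sin2y_1-\cos5y_1\cos5y_2-\tfrac15a_2(x)\sin10y_2,$$
$$\mu_i=\frac{m_1m_2(\tau_1+\tau_2)}{4\tau_i(m_1\tau_1+m_2\tau_2)^2}.$$

In both designs the budget is at most $2(1+\|a\|_{C^2})\delta$, and the steepness is at most a universal constant times $(1+\|a\|_{C^2})\delta^{1-q}$. The positive numbers $\mu_i$ do not enter the incentive. They describe its effect: by the next lemma, agent $i$ behaves as though its marginal cost had been raised by $\mu_ia_i$. The proof is in Appendix A.

**Lemma 3.** *For either design and each $i$, there is a smooth function $Z_i$ such that, for every game in $\mathcal G_L$,*
$$|Z_i-x_i|+\|\nabla Z_i-e_i\|+\big|\mathcal LZ_i+m_i(D_if_i+\mu_ia_i)\big|\le C(1+\|a\|_{C^2})^4\,\delta .$$
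*The constant $C$ depends only on $n$, $L$, the rates and the temperatures. It is universal if $L=m_j=\tau_j=1$ and $a_j$ depends only on $x_j$, for all $j$.*

## 4 Convergence in the Noise Free Case

In this section all $\tau_i=0$, and $\max_im_i\le\kappa\min_im_i$ for a known $\kappa$.

**Theorem 1.** *There is a constant $C$, depending only on $\kappa$, with the following property. Let $n\ge2$ and $L,\varepsilon>0$, and set $Q=\{\|x\|_\infty\le\varepsilon/L\}$. There is a smooth incentive of budget at most $\varepsilon$ and steepness at most $CL$, balanced if $n\ge4$, such that the following hold for every game in $\mathcal G_L$.*

*(a) Every zero of $\omega^\gamma$ lies in $Q$, and every trajectory of (1) eventually stays in $Q$. So do the iterates of $x_i\leftarrow x_i-m_i\omega_i^\gamma(x)$, provided $\max_im_i\le\varepsilon/(CL^2)$.*

*(b) If $\|D\omega\|\le L^2/\varepsilon$ on $Q$, then $\omega^\gamma$ has exactly one zero. It is a stable differential Nash equilibrium and attracts every trajectory of (1).*

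For any given game, the hypothesis of (b) holds for all sufficiently small $\varepsilon$.

*Proof.* Split the agents into groups of two or three. For $i$ in group $g$ set
$$\gamma_i(x)=KL\delta\,\Gamma_i(x_g/\delta),\qquad\delta=\frac{\varepsilon}{C_1KL}.$$
Here $K\ge2$ is chosen below, and $C_1\ge1$ bounds all $4|\Gamma_i|$ and $4\|\nabla\Gamma_i\|$. If $n\ge4$ there are at least two groups. In that case, order them cyclically and subtract each group's total from the incentive of one member of the next group. This balances $\gamma$ and changes no $D_i\gamma_i$. The budget is at most $\varepsilon$ and the steepness is at most $C_1KL$.

We begin with (a). Fix $\eta$ so small that $\|DG-I\|\le1/4$ on $S_\eta$. Consider one group and put $y=x_g/\delta$. Its motion is $\dot y=hv$, where
$$h=\frac{KL\max_jm_j}{\delta},\qquad v_i=-\frac{m_i}{\max_jm_j}\big(G_i(y)+\xi_i\big),\qquad|\xi_i|\le\frac1K .$$
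By Lemma 2,
$$\nabla W\cdot v\le-\frac{c_0}{\kappa}\|\nabla W\|^2+\frac2K\|\nabla W\| .$$
By Lemma 1(a), we can choose $K=K(\kappa)$ so that this is at most some $-c_1<0$ on $\{W\ge d+\eta/2\}$. Hence $v\ne0$ there, and $y$ enters $S_\eta$ and never leaves.

For the discrete update $y\leftarrow y+hv$, recall that $v$, $\nabla W$ and $D^2W$ are bounded. If $h$ is small enough, a step from outside $S_{\eta/2}$ lowers $W$ by at least $c_1h/2$, and a step from inside raises it by at most $\eta/2$. So the iterates also end up in $S_\eta$. Let $S$ be the product of the sets $\delta S_\eta$ over the groups. Since $S\subset Q$, part (a) follows.

For (b), let $\Lambda=KL/\delta=C_1K^2L^2/\varepsilon$. On $S$ we have $\|D\omega\|\le\Lambda/4$, and therefore $\|D\omega^\gamma-\Lambda I\|\le\Lambda/2$. The set $S$ is compact, convex and forward invariant, so it contains a zero $x^*$. Strong monotonicity of $\omega^\gamma$ on $S$ makes $\sum_i(x_i-x_i^*)^2/m_i$ decay exponentially there. All zeros lie in $S$ and all trajectories enter $S$, so (b) follows. ∎

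In the Nash-play model of [1], the agents answer each incentive with a local Nash equilibrium. The planner can then remove the remaining error by shifting the incentive.

**Corollary 1.** *Suppose that $\|D\omega\|\le L^2/\varepsilon$ on $2Q$. Starting from $s^0=0$, let the planner offer $\gamma(x-s^k)-\gamma(-s^k)$, observe a local Nash equilibrium $x^k$, and set $s^{k+1}=s^k-x^k$. Then $\|x^k\|\le2^{-k}\|x^0\|$, and the payments converge to their desired values.*

*Proof.* For $s\in S$, apply Theorem 1 to the translated game. The unique equilibrium is $s+H(s)$ with $H(s)\in S$. On $S$, the game form of $\gamma$ is strongly monotone with modulus $3\Lambda/4$. On $2Q$, $\omega$ is $\Lambda/4$-Lipschitz. Subtracting two equilibrium equations gives
$$3\|H(s)-H(s')\|\le\|s-s'\|+\|H(s)-H(s')\| ,$$
so $H$ is $\frac12$-Lipschitz. Now $s^{k+1}=-H(s^k)\in S$ and $x^k=s^k-s^{k+1}$, which gives the rate. The payments converge because $\gamma$ is Lipschitz. ∎

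The effect does not require the agents to take derivatives. It also holds when they compare the costs of neighboring actions and move in any order.

**Corollary 2.** *Let $n\ge2$ and restrict the actions to $r\mathbb Z$. An improvement is a move of one agent by $\pm r$ that lowers its incentivized cost. There is an incentive on the grid, of budget at most a universal constant times $Lr$, such that in every game in $\mathcal G_L$ every maximal sequence of improvements is finite and ends at the target.*

*Proof.* For each group, identify its grid with $h\mathbb Z^d$ for a small universal $h$. Order the grid points by the value of $W$, breaking ties lexicographically. By Lemma 1, for small $h$:

- every point has finitely many predecessors;
- $0$ is the only point with no lower neighbor;
- a descending path parallel to an axis has at most $\ell/h$ steps.

Let $\gamma_i(y)$ be $2Lr$ times the largest number of steps in a descending path from $y$ parallel to $e_i$. A descending move by agent $i$ lowers $\gamma_i$ by at least $2Lr$, and an ascending move raises it by at least as much. The nominal cost changes by at most $Lr$. So the improvements are exactly the descending moves. ∎

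The game $f_i=-Lx_i$ shows that a budget of $Lr/2$ is necessary, since the target must be a rest point.

## 5 Convergence in the Presence of Noise

Now let every $\tau_i>0$. Applying Itô's formula to $Z_i$ shows that, under the incentive (2),
$$x_i(t)=x_i(0)-m_i\int_0^t(D_if_i+\mu_ia_i)(x(s))\,ds+\sqrt{2m_i\tau_i}\,w_i(t)+\mathcal R_i(t).\tag{3}$$
The remainder $\mathcal R_i$ consists of boundary terms, a time integral and a stochastic integral. These are controlled by the three terms in Lemma 3. By Doob's inequality, uniformly in $x(0)$,
$$\Big(\mathbb E\sup_{t\le T}|\mathcal R_i(t)|^2\Big)^{1/2}\le C_T(1+\|a\|_{C^2})^4\,\delta .\tag{4}$$

It follows that a small incentive can imitate any smooth bounded force.

**Theorem 2.** *Let the game be in $\mathcal G_L$ with $\omega$ Lipschitz, and let $x$ be the play under (2). Let $\bar x$ solve*
$$d\bar x_i=-m_i(D_if_i+\mu_ia_i)(\bar x)\,dt+\sqrt{2m_i\tau_i}\,dw_i,\qquad\bar x(0)=x(0).$$
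*Then $\mathbb E\sup_{t\le T}\|x(t)-\bar x(t)\|^2=O(\delta^2)$ for every $T$.*

*Proof.* Subtract the equation for $\bar x$ from (3), and use Gronwall's inequality and (4). ∎

The $\mu_i$ are positive whatever the rates and temperatures are, so the planner can steer without knowing them.

**Algorithm 1.** Fix $\varepsilon\in(0,1]$. For $k=1,2,\dots$, offer during $[k-1,k)$ the incentive (2) with
$$a_i(x)=k\tanh x_i,\qquad\delta=\delta_k=\frac{\varepsilon2^{-k}}{4k}.$$
Use Design I if $n\ge3$ and Design II if $n=2$.

**Theorem 3.** *Let $n\ge2$. The incentives of Algorithm 1 are balanced, and their budgets sum to at most $\varepsilon$. For every game with bounded marginal costs, all positive rates and temperatures, and every initial point, $x(t)$ converges to the target almost surely.*

*Proof.* The $k$th budget is at most $2(1+k)\delta_k\le\varepsilon2^{-k}$. Fix $i$. Applying (3) in each round gives
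$$x_i(t)=x_i(0)-m_i\int_0^t\big(D_if_i+\mu_i\lceil r\rceil\tanh x_i\big)\,dr+N(t),\qquad N=\sqrt{2m_i\tau_i}\,w_i+\mathcal R .$$
By (4), the expected oscillation of $\mathcal R$ in round $k$ is $O(k^4\delta_k)$. This is summable, so $\mathcal R(t)$ converges almost surely.

The $\frac13$-Hölder seminorms of $w_i$ on the intervals $[k,k+2]$ are identically distributed and have all moments. By Borel–Cantelli they are $o(k^{1/3})$ almost surely. Thus $|w_i(t)-w_i(s)|\le o(1)\,(s(t-s))^{1/3}$ for $0\le t-s\le1$. Cutting longer intervals into unit pieces, we obtain almost surely
$$|N(t)-N(s)|\le o(1)\Big(1+\int_s^tr\,dr\Big)\quad\text{as }s\to\infty,\text{ uniformly in }t\ge s .$$

Fix $\eta>0$ and put $c=m_i\mu_i\tanh\eta$. If $s$ is large and $x_i\ge\eta$ on $[s,t]$, then
$$x_i(t)\le x_i(s)+\eta-\frac c2\int_s^tr\,dr .$$
So $x_i$ cannot stay above $\eta$ forever. Once it is at most $\eta$ at a large time, it never again exceeds $2\eta$. The same argument applies to $-x_i$, and $\eta$ is arbitrary. ∎

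Algorithm 1 pays for its small budget with increasing steepness. The next two propositions show that this is unavoidable. They are proved in Appendices B and C. For the rest of this section, $m_i=1$ and $\tau_i=\tau$.

**Proposition 1.** *Let the game be in $\mathcal G_L$. Suppose the planner revises the incentive at fixed times $0=t_0<t_1<\cdots$ that are at least $\tau/(P+L)^2$ apart. Each incentive may depend on the game and on past play, and has budget at most $B$ and steepness at most $P$. Then, for every $k$,*
$$\frac1n\sum_i\Big|\mathbb E\int_0^{t_k}D_i\gamma_i(x(t))\,dt\Big|\le\frac{8B(P+L)}{\tau}\,t_k ,$$
*where $\gamma$ denotes the incentive in force at time $t$.*

**Proposition 2.** *Let $n=2$ and $P\ge L$. Every balanced stabilizing incentive of steepness at most $P$ has budget at least $c\,\tau\sqrt{L/P}$, where $c>0$ is universal.*

**Theorem 4.** *There are universal constants $0<c<C$ such that the following hold whenever $P\ge CL$.*

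*(a) If each $\gamma_i$ depends only on $x_i$, and in particular if $n=1$, then $\gamma$ is not stabilizing.*

*(b) If $n\ge2$, then $c\,\tau L/P\le B^*\le C\tau L/P$. The same bounds hold for $B^*_{\rm bal}$ if $n\ge3$. The lower bound also applies to the informed, adaptive planners of Proposition 1.*

*(c) If $n=2$, then $c\,\tau\sqrt{L/P}\le B^*_{\rm bal}\le C\tau\sqrt{L/P}$.*

*The incentives that give the upper bounds achieve $\limsup_t\mathbb E|x_i(t)|\le3\tau/L$ for every $i$ and every game in $\mathcal G_L$.*

*Proof.* For (a), take $f_i=-Lx_i$ and define $V$ by $V(0)=0$ and
$$V'(s)=\frac L\tau\int_{-\infty}^s\exp\frac{\gamma_1(s)-\gamma_1(r)-L(s-r)}{\tau}\,dr .$$
Then $\tau V''+(L-\gamma_1')V'=L$. If $B$ is the budget, then $e^{-2B/\tau}\le V'\le e^{2B/\tau}$. Hence $\mathbb EV(x_1(t))=V(x_1(0))+Lt$, and so $\mathbb E|x_1(t)|\to\infty$.

For the same game, Proposition 1 gives
$$\frac1n\sum_i\mathbb E\big[x_i(t_k)-x_i(0)\big]\ge\Big(L-\frac{8B(P+L)}\tau\Big)t_k .$$
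Bounded play therefore requires $B\ge\tau L/(8(P+L))$. This is the lower bound in (b). The lower bound in (c) is Proposition 2.

For the upper bounds, measure costs in units of $\tau$, actions in units of $\tau/L$, and time in units of $\tau/L^2$. Then $\tau=L=1$, and $\mu_i$ equals $1/5$ in Design I and $1/8$ in Design II. Take $a_i=(4/\mu_i)\tanh x_i$. By Lemma 3 and the inequality $\sinh z\tanh z\ge\cosh z-1$,
$$\mathcal L\cosh Z_i=\sinh Z_i\,\mathcal LZ_i+\|\nabla Z_i\|^2\cosh Z_i\le(2+O(\delta))\cosh Z_i-4(\cosh Z_i-1).$$
For $\delta$ below a universal constant, the right side is at most $4-\cosh Z_i$. Thus
$$\mathbb E\cosh Z_i(x(t))\le e^{-t}\cosh Z_i(x(0))+4 .$$
So the incentive is stabilizing, and Jensen's inequality gives $\limsup_t\mathbb E|x_i|\le\operatorname{arcosh}4+O(\delta)\le3$.

In the original units, the budget is at most $C_2\tau\delta$ and the steepness is at most $C_2L\delta^{1-q}$, with $C_2$ universal. The choice $\delta=(C_2L/P)^{1/(q-1)}$ completes the proof. ∎

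The function $V$ also shows that Theorem 3 fails for one agent. Suppose the budgets $B_k$ of the successive rounds tend to zero. In round $k$, the increment of the corresponding $V(x_1)$ has conditional mean $L$ and bounded conditional variance. The increment of $x_1$ differs from it by a factor between $e^{-2B_k/\tau}$ and $e^{2B_k/\tau}$. The strong law for martingales then gives $x_1(k)/k\to L$.

## 6 Example: Two-Player Coupled Oscillator Game

The oscillator game of [1] is played on the torus, with
$$f_i=-\theta_i\cos x_i+\cos(x_i-x_{-i}).$$
The incentives used there are $\bar\gamma_i=\alpha_{i,1}\sin(x_i-x_i^d)+\alpha_{i,2}\cos(x_i-x_i^d)$. With unit rates, temperature $\tau$ and a positive integer $k$, Design I gives the periodic incentive
$$\gamma_i=\frac1{\sqrt k}\Big(5\tau\,\bar\gamma_i'(x_i)\cos kx_i\cos2kx_{-i}+\sin kx_{-i}\cos2kx_i\Big).$$
By Theorem 2, on any bounded time interval the play under $\gamma$ is within $O(k^{-1/2})$, in root mean square, of the play under $\bar\gamma$. The budget is also $O(k^{-1/2})$. This holds for every $\theta$ and $\alpha$.

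Without noise, the construction of Section 3.1 carries over to the torus. Center the coordinates at $x^d$ and choose $\delta$ so that $T=2\pi/\delta$ is a large multiple of $2\ell$. Replace $u$ by a smooth $T$-periodic function with the following properties:

- it equals $\sqrt{1+s^2}$ on $[-1,1]$;
- it equals a constant minus $\sqrt{1+(s-T/2)^2}$ on $T/2+[-1,1]$;
- $|u'|\ge1/2$ on the rest of the period;
- its derivatives are bounded uniformly in $T$.

Lemma 1(b) and Lemma 2 hold with constants independent of $T$, and they produce periodic $\Gamma_i$. Now $W$ has four critical points, and $DG=\operatorname{diag}(\pm1,\pm1)$ at each. As in Theorem 1, for large $K$ all zeros of $\omega^\gamma$ lie near these points. For small $\delta$, some $D_{ii}^2(f_i+\gamma_i)$ is negative near three of them, and there is exactly one zero near the fourth.

The incentivized game thus has exactly one local Nash equilibrium. It is stable and lies within $O(\delta)$ of $x^d$, and the budget is $O(\delta)$. The tradeoff observed in [1] disappears once each payment may depend on both phases.

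## 7 Conclusion

Two or more locally optimizing agents can be steered to any target by arbitrarily small incentives that do not depend on their costs. Without noise this needs only bounded marginal incentives. With noise the least budget has order $\tau L/P$, and it has order $\tau\sqrt{L/P}$ when two agents must pay each other. We have treated scalar, unconstrained actions. Constrained action sets, the exact constants, and an adaptive version of Proposition 2 remain open.

## Appendix A: Proof of Lemma 3

Write $\partial_j$ for $\partial/\partial y_j$, and $\langle\cdot\rangle$ for the average over $y\in[0,2\pi]^n$ with $x$ fixed. Put
$$A_j=m_j\tau_j,\qquad\Delta_A=\sum_jA_j\partial_j^2,\qquad\mathcal N=\sum_jm_j(\partial_jg_j)\,\partial_j .$$
Let $\Delta_A^{-1}$ invert $\Delta_A$ on nonconstant Fourier modes and annihilate constants. Define $\chi_i^0=y_i$ and $\chi_i^r=\Delta_A^{-1}\mathcal N\chi_i^{r-1}$. For $r\ge1$, $\chi_i^r$ is a trigonometric polynomial in $y$ whose coefficients are polynomials of degree at most $r$ in $a(x)$. Set
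$$Z_i(x)=x_i+\sum_{r=1}^q\delta^{q+r}\chi_i^r(x,x/\delta^q).$$
The chain rule gives
$$D_jZ_i=\sum_{r=0}^q\delta^r\partial_j\chi_i^r+O(\delta^{q+1}),\qquad D_{jj}^2Z_i=\sum_{r=1}^q\delta^{r-q}\partial_j^2\chi_i^r+O(\delta),$$
and $D_j\gamma_j=\delta^{1-q}\partial_jg_j+O(\delta)$. This proves the first two estimates. It also gives
$$\mathcal LZ_i=-m_iD_if_i+\sum_{r=1}^q\delta^{r-q}\big(\Delta_A\chi_i^r-\mathcal N\chi_i^{r-1}\big)+O(\delta)=-m_iD_if_i+\sum_{r=1}^q\delta^{r-q}b_i^r+O(\delta),$$
where $b_i^r=-\langle\mathcal N\chi_i^{r-1}\rangle$.

Every error term has degree at most four in $a$ and its first two derivatives. If each $a_j$ depends only on $x_j$, then $Z_i$ involves a bounded number of neighboring coordinates, so the constants do not depend on $n$.

It remains to show that $b_i^r=0$ for $r<q$ and that $b_i^q=-m_i\mu_ia_i$. Clearly $b_i^1=-m_i\langle\partial_ig_i\rangle=0$. For $r\ge2$, integration by parts gives
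$$b_i^r=\langle\sigma\chi_i^{r-1}\rangle,\qquad\sigma=\sum_jm_j\partial_j^2g_j .$$

*Design I.* Let $c_j=\cos y_j\cos2y_{j+1}$ and $s_j=\sin y_j\cos2y_{j+1}$. Then
$$\sigma=-\sum_j(m_ja_jc_j+4m_{j+1}s_j),\qquad\chi_i^1=\frac{m_ia_i}{A_i+4A_{i+1}}\,s_i+\text{const}\cdot\sin y_{i-1}\sin2y_i .$$
The trigonometric products that appear are mutually orthogonal, also when $n=2$, and $\langle s_i^2\rangle=1/4$. Hence $b_i^2=-m_i\mu_ia_i$.

*Design II.* Here $\sigma$ is obtained from $g_1$ by an even Fourier multiplier and $\chi_i^1$ by an odd one. So $b_i^2=0$. Also $b_i^3=\langle(\Delta_A^{-1}\sigma)\,\mathcal N\chi_i^1\rangle$, which is a sum over triples of frequencies of $g_1$ that add to zero.

The first two terms of $g_1$ have nonzero frequencies of sup norm at most $2$. The last two have nonzero frequencies in $5\mathbb Z^2$. No triple that adds to zero mixes the two kinds, so the two halves of $g_1$ contribute separately.

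Consider the first half, $\cos y_1\cos y_2+a_1\sin2y_1$. It is even in $y_2$, so it contributes nothing to $b_2^3$. With $A=A_1+A_2$,
$$\Delta_A^{-1}\sigma=\frac{m_1-m_2}{A}\cos y_1\cos y_2+\frac{m_1a_1}{A_1}\sin2y_1,\qquad\chi_1^1=m_1\Big(\frac{\sin y_1\cos y_2}{A}-\frac{a_1\cos2y_1}{2A_1}\Big),$$
$$\mathcal N\chi_1^1=m_1^2(2a_1\cos2y_1-\sin y_1\cos y_2)\Big(\frac{\cos y_1\cos y_2}{A}+\frac{a_1\sin2y_1}{A_1}\Big)-\frac{m_1m_2}{2A}\sin2y_1\sin^2y_2 .$$
Therefore
$$\langle\cos y_1\cos y_2\;\mathcal N\chi_1^1\rangle=\frac{m_1^2a_1(A_1-A_2)}{8A_1A},\qquad\langle\sin2y_1\;\mathcal N\chi_1^1\rangle=-\frac{m_1(m_1+m_2)}{8A}.$$
The contribution to $b_1^3$ is thus
$$-\frac{m_1^2a_1(m_1A_2+m_2A_1)}{4A_1A^2}=-m_1\mu_1a_1 .$$

The second half is the first with the agents exchanged, $a_1$ replaced by $a_2/5$, and $y$ replaced by $5y$. The last change multiplies $b^3$ by $5$. So this half contributes $-m_2\mu_2a_2$ to $b_2^3$ and nothing to $b_1^3$. ∎

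## Appendix B: Proof of Proposition 1

Rescale so that $\tau=1$ and $P+L=1$. After subdividing, each interval between revisions has length in $[1,2]$. Condition on the past at the start of such an interval, and translate so that the interval starts at time $0$ at the origin. The incentive is now fixed, and the drift $b$ satisfies $|b_i|\le1$. It suffices to prove
$$\frac1n\sum_i\int_0^2|\mathbb ED_i\gamma_i(x(t))|\,dt\le8B .\tag{5}$$

Let $\xi$ be an independent standard Gaussian vector, let $\sigma>0$, and let $\rho_t$ be the density of $x(t)+\sqrt{2\sigma}\,\xi$. It satisfies $\partial_t\rho=\Delta\rho-\operatorname{div}(\rho\tilde b)$, where $\tilde b$ is a conditional expectation of $b$. In particular, $\|\tilde b\|^2\le n$.

Put $H(t)=-\int\rho_t\log\rho_t$ and $I(t)=\int\|\nabla\rho_t\|^2/\rho_t$. The density and its derivatives have Gaussian decay, and $|\log\rho_t|$ grows at most quadratically. So we may differentiate and integrate by parts:
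$$H'=I-\int\tilde b\cdot\nabla\rho\ge\frac I2-\frac n2 .$$

For $t\le2$, each coordinate has second moment at most $(t+\sqrt{2t})^2+2\sigma\le8(t+\sigma)$. Since Gaussians maximize entropy,
$$H(t)\le\tfrac n2\log\big(16\pi e(t+\sigma)\big).$$
By Girsanov's theorem and data processing, the relative entropy of $\rho_t$ with respect to the centered Gaussian of variance $2(t+\sigma)$ per coordinate is at most $nt/4$. That Gaussian density is at most $(4\pi(t+\sigma))^{-n/2}$, so
$$H(t)\ge\tfrac n2\log\big(4\pi(t+\sigma)\big)-\tfrac{nt}4 .$$

Combining these three inequalities gives, for $t\le2$,
$$\int_{t/2}^tI\le n\log(8e)+\tfrac32n\le5n .$$
Apply Cauchy–Schwarz on $[t/2,t]$ and sum over $t=2,1,\frac12,\dots$. This yields
$$\int_0^2\sqrt{I/n}\le\frac{\sqrt5}{1-2^{-1/2}}\le8 .$$
Finally,
$$\frac1n\sum_i\Big|\int\rho_tD_i\gamma_i\Big|=\frac1n\sum_i\Big|\int\gamma_iD_i\rho_t\Big|\le B\sqrt{I(t)/n}.$$
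Integrating in $t$ and letting $\sigma\to0$ proves (5). ∎

## Appendix C: Proof of Proposition 2

The idea is that, for a zero-sum incentive, the second-order force is a divergence and averages out.

Rescale so that $\tau=P=1$; then $L\le1$. Let the incentive be $(g,-g)$, with budget $B$. We may assume $B\le1$. In this appendix, numerical subscripts on $g$ and $\phi$ denote partial derivatives, and $C$ denotes universal constants. Take $f_1=-Lx_1$ and $f_2=0$, so that the drift is $b=(L-g_1,\,g_2)$.

*The invariant density.* Since the incentive is stabilizing, the Krylov–Bogolyubov argument gives an invariant probability measure. We use the following standard facts for a $C^1$ drift with $\|b\|\le3$ ([12, Chapters 1 and 3], [17, Theorem 8.20]):

- the measure has a positive $C^1$ density $\rho$;
- the current $J=\nabla\rho-\rho b$ is divergence free;
- $\int\|\nabla\rho\|^2/\rho<\infty$;
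- $\sup\rho\le C\inf\rho$ on every unit square.

Let $[F]_p$ be the supremum of the $L^p$ norms of $F$ over unit squares. The last fact shows that $\rho$ is bounded and that
$$\int|F|^p\rho\le C[F]_p^p .\tag{6}$$
The current $J$ is integrable. Test its equation against $x_1\zeta(x/R)$, with $\zeta$ a cutoff, and let $R\to\infty$. This gives
$$L=\int\rho\,g_1 .\tag{7}$$
The integrations by parts below use the fact that $\int\operatorname{div}F=0$ whenever $F$ and $\operatorname{div}F$ are integrable.

*Decomposition of the drift.* Let $\phi=(1-\Delta)^{-1}g$, which is $C^3$. The kernel of $(1-\Delta)^{-1}$ and its gradient are integrable, and $\Delta\phi=\phi-g$. Hence
$$|\phi|+\|\nabla\phi\|+|\Delta\phi|\le CB,\qquad\|D^2\phi\|+\|\nabla\Delta\phi\|\le C .$$
The interior $W^{2,4}$ estimate [17, Theorem 9.11], applied to $\phi$ and to $\nabla\phi$, gives
$$[D^2\phi]_4\le CB,\qquad[D^3\phi]_4\le C .\tag{8}$$
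Substituting $g=\phi-\Delta\phi$, we find $b=\nabla\psi+z+r$ with
$$\psi=\phi_{11}-\phi_{22},\qquad z=2(\phi_{122},-\phi_{112}),\qquad r=(L-\phi_1,\,\phi_2).$$
Here $|\psi|\le C$, $\operatorname{div}z=0$ and $\|r\|\le C(B+L)$.

*The corrected density varies slowly.* Let $h=e^{-\psi}\rho$, which is comparable to $\rho$. Then $J=\rho(\nabla\log h-z-r)$. By (6), (8) and the finiteness of $\int\|\nabla\rho\|^2/\rho$, the number $K=(\int\rho\|\nabla\log h\|^2)^{1/2}$ is finite.

Integrate the divergence of $J\log(h+\eta)$ and let $\eta\downarrow0$. This gives $\int J\cdot\nabla\log h=0$. Integrating the divergence of $hz$ gives $\int hz\cdot\nabla\log h=0$. Therefore
$$K^2=\int\rho\,\big((1-e^{-\psi})z+r\big)\cdot\nabla\log h .$$
By Cauchy–Schwarz, (6) and (8),
$$K\le C\big([\psi]_4[z]_4+B+L\big)\le C(B+L).\tag{9}$$

*The mean force.* Write $\rho=h(1+\psi+O(\psi^2))$ in (7). By (6) and (8),
$$L\le\int h\,g_1+\int h\psi\,g_1+CB^2 .$$
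The first integral equals $-\int g\,D_1h$, which is at most $CBK$.

In the second integral, $\psi g_1=\psi\phi_1-\psi\Delta\phi_1$. The term $\psi\phi_1$ contributes at most $CB^2$. Direct differentiation shows that
$$\psi\,\Delta\phi_1=\operatorname{div}\Xi,\qquad\Xi=\Big(\tfrac12\phi_{11}^2-\tfrac12\phi_{22}^2-\phi_{11}\phi_{22}-\phi_{12}^2,\ \ 2\phi_{11}\phi_{12}\Big).$$
So the remaining term contributes $\int\Xi\cdot\nabla h\le C[\Xi]_2K\le CB^2K$.

Together with (9), these bounds give $L\le CB(B+L)$. Either $B\ge1/(2C)$ or $L\le2CB^2$. Since $L\le1$, both cases give $B\ge c\sqrt L$. Undoing the scaling gives $B\ge c\,\tau\sqrt{L/P}$. ∎
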